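\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\af}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\bmin}{b_{min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{Positive Maps and Semidefinite Relaxations of Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie and Zhang proved that the positivity of a linear map from $p\times p$
to $q\times q$ real symmetric matrices is detected by a hierarchy of
semidefinite relaxations at some finite, unspecified order.
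This paper gives an explicit order. We replace one of their two sphere
equations by a generic bi-quadratic normalization. For every linear map,
the single relaxation of order $3\min(p,q)+4$ then decides positivity.
If the map is not positive, each optimizer has a flat truncation and
yields a violating pair of vectors. For the unmodified hierarchy, the same
order is exact for generic maps, and the order $4(p+q)+7$ decides the
positivity of every map after a generic linear change of variables.
We also show that exactness requires an order linear in $\min(p,q)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mc{S}^n$ be the space of real symmetric $n\times n$ matrices.
We write $X\succeq0$ when $X\in\mc{S}^n$ is positive semidefinite.

\subsection{Positive maps}

A linear map $\Phi:\mc{S}^p\to\mc{S}^q$ is {\it positive} when
$X\succeq0$ implies $\Phi(X)\succeq0$. Equivalently (cf.~Choi \cite{Choi}),
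the bi-quadratic form
\begin{equation}\label{B}
B(x,y):=y^T\Phi(xx^T)y
\end{equation}
is nonnegative on $\re^p\times\re^q$. The roles of $x$ and $y$ can be
exchanged, and the case $p=1$ is an eigenvalue problem.
Hence we assume throughout that
\[
2\le p\le q.
\]

Nie and Zhang \cite{NZ} minimize $B$ over two unit spheres, add the
first order optimality conditions as constraints, and apply Lasserre's
relaxations \cite{Las}. Their Theorem~3.2 has two parts. First, for each
$\Phi$, the relaxations of all sufficiently large orders are exact.
Second, if there are finitely many minimizers, then the optimizers of
these relaxations eventually satisfy a rank condition (flat truncation),
which stops the algorithm. Neither part bounds the order. So a negative
value at a given order does not by itself show that $\Phi$ is not positive.

\subsection{Orders of exact relaxations}

The use of optimality conditions in such relaxations goes back to
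Nie, Demmel and Sturmfels \cite{NDS}; see also \cite{Nie}.
The bounds on the order that we know of are of three kinds.

For arbitrary objectives, Mai \cite{Mai} derived bounds from the effective
Positivstellensatz of \cite{LPR}. They are towers of exponentials.

For generic objectives the bounds are smaller. The work closest to ours is
by Harrow, Natarajan and Wu \cite{HNW}. For a generic form of degree $2d$
on a sphere in $n$ variables, they prove exactness at order $d^{O(n^2)}$,
and they apply this to entanglement testing. Hua and Qu \cite{HQ} and
Baldi, Krick and Mourrain \cite{BKM} obtain orders linear in the total
number of variables. They need the equations to have finitely many complex
solutions, and to have no solutions at infinity or to form a graded basis.
Bender et al.\ \cite{BKTZ} use perturbations to extend gradient ideal
certificates to degenerate integer polynomials.

Finally, without added optimality conditions, finite convergence is generic
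on products of spheres \cite{HMS}. Huang \cite{Huang} bounds the order of
this standard hierarchy in terms of the conditioning of the minimizers.

\subsection{Contributions}

Positivity of $\Phi$ does not depend on how $x$ and $y$ are normalized.
We use this freedom to move the genericity from the map to the normalization.

\begin{itemize}
\item We replace $x^Tx=1$ by $G(x,y)=1$, for a generic positive definite
bi-quadratic form $G$. For {\it every} $\Phi$, the relaxation of order
$3p+4$ decides whether $\Phi$ is positive. This order depends neither on
$\Phi$ nor on the larger dimension $q$. If $\Phi$ is not positive, flat
truncation holds at the same order, with no assumption on the minimizers
(Theorem~\ref{thm:main}).

\item The relaxation of \cite{NZ} itself is exact and flat at order $3p+4$
for generic $\Phi$. After a generic linear change of $x$ and of $y$, it
decides the positivity of {\it every} $\Phi$ at order $4(p+q)+7$
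(Theorem~\ref{thm:sph}).

\item The order in the exactness statement of Theorem~\ref{thm:main}
is optimal up to a constant factor (Theorem~\ref{thm:low}).
\end{itemize}

To our knowledge, no order polynomial in $p+q$ was known for deciding the
positivity of all maps by relaxations of this type. The usual proofs of
finite convergence separate the critical values by interpolation.
We instead diagonalize two localizing matrices simultaneously, and show
that their generalized eigenvalues are critical values
(Lemma~\ref{lem:spec}).

Section~\ref{sc:pre} collects facts on moments and on singular points of
bi-quadratic forms. Section~\ref{sc:pm} proves the main theorem.
Section~\ref{sc:sph} treats the relaxations over the unit spheres.
Section~\ref{sc:ex} gives examples, including the lower bound.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation}
Let $z:=(x,y)$, and let $\re[z]_d$ be the space of real polynomials of
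degree at most $d$. The space of real forms of degree $\af$ in $x$ and
degree $\bt$ in $y$ is $\mc{H}_{\af,\bt}$. The gradient of $F$ is
$\nabla F=(F_x,F_y)$, and $\mathbf{1}$ is a vector of ones.
A {\it weight} is a form
\[
G=(x\otimes y)^TW(x\otimes y),\qquad W\in\mc{S}^{pq}\ \text{positive definite}.
\]
An example is $G_0:=(x^Tx)(y^Ty)$. The weights form an open subset of
$\mc{H}_{2,2}$. If $G$ is a weight and $B\in\mc{H}_{2,2}$, then $cG\pm B$
are sums of squares of bilinear forms for all large $c$.
A property holds {\it generically} if it holds outside a proper algebraic
subset of the parameter space. It then holds with probability one for any
distribution with a density.

\subsection{Sums of squares and moment matrices}

Let $\Sigma_d$ be the cone of sums of squares in $\re[z]_d$.
For tuples $h$ and $g$ of polynomials, put
\[
I_d(h):=\sum_i h_i\,\re[z]_{d-\deg h_i},\qquad
Q_k(g):=\Sigma_{2k}+\sum_j g_j\,\Sigma_{2k-\deg g_j}.
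\]
A truncated moment sequence $w$ of degree $2k$ is a linear functional
$f\mapsto\langle f,w\rangle$ on $\re[z]_{2k}$. The localizing matrix
$L_\phi^{(k)}(w)$ is the matrix of the bilinear form
$\langle\phi ff',w\rangle$ on $\re[z]_{k-\lceil\deg\phi/2\rceil}$.
For a tuple, we take one such matrix for each entry.
The moment matrix is $M_k(w):=L_1^{(k)}(w)$. Note that
\begin{equation}\label{ann}
L_h^{(k)}(w)=0\quad\Longrightarrow\quad
\langle f,w\rangle=0\ \text{ for all } f\in I_{2k-1}(h).
\end{equation}

Suppose $M_k(w)\succeq0$, and let
$\mc{N}:=\{f\in\re[z]_{k-1}:\langle f^2,w\rangle=0\}$.
By the Cauchy--Schwarz inequality, $\langle ff',w\rangle=0$ for $f\in\mc{N}$
and $f'\in\re[z]_k$. So $\mc{N}$ is a subspace. Taking $f'=z_i^2f$ and
using induction, we get the well-known fact
\begin{equation}\label{ker}
f\in\mc{N},\quad \deg(ff')\le k-1\quad\Longrightarrow\quad ff'\in\mc{N}.
\end{equation}

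\subsection{Singular points of bi-quadratic forms}

Let $\X:=\mathbb{P}^{p-1}(\cpx)\times\mathbb{P}^{q-1}(\cpx)$.
For $F\in\mc{H}_{2,2}$, let $J(F)\subseteq\re[z]$ be the ideal generated by
the entries of $\nabla F$, and let $J(F)_{\af,\bt}:=J(F)\cap\mc{H}_{\af,\bt}$.
The {\it singular scheme} of $F$ is the subscheme of $\X$ defined by $J(F)$.
Since $4F=z^T\nabla F$, the form $F$ vanishes at its singular points.

We call $F$ {\it nonsingular} if this scheme is empty, and {\it simple} if it
is empty or is one reduced point. A singular point of a simple form is fixed
by complex conjugation, so it is real.

The next lemma is a bigraded version of Macaulay's bound. Its proof is the
standard Koszul argument (cf.~\cite[Appendix~B]{Laz}). What matters for us is
that $q$ does not occur in the bound.

\begin{lemma}\label{lem:reg}
Let $F$ be simple, $\af\ge p+1$ and $\bt\ge2p$. Then $J(F)_{\af,\bt}$ consists
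of all forms in $\mc{H}_{\af,\bt}$ that vanish at the singular points of $F$.
In particular, $J(F)_{\af,\bt}=\mc{H}_{\af,\bt}$ if $F$ is nonsingular.
\end{lemma}

\begin{proof}
The $p$ entries of $F_x$ have bidegree $(1,2)$, and the $q$ entries of $F_y$
have bidegree $(2,1)$. Let $\mc{K}_\bullet$ be their Koszul complex on $\X$,
twisted by $\mc{O}(\af,\bt)$. Then $\mc{K}_r$ is a direct sum of line bundles
\[
\mc{O}(\af-r-j,\ \bt-r-i),\qquad i+j=r,\quad 0\le i\le p,\quad 0\le j\le q.
\]
Let $r\ge2$. By the K\"unneth formula, such a bundle can have nonzero
$H^{r-1}$ only in the following cases:
\begin{itemize}
\item $r=p$ and $\af-r-j\le-p$, which gives $\af\le j\le p$;
\item $r=q$ and $\bt-r-i\le-q$, which gives $\bt\le i\le p$;
\item $r=p+q-1$ and $\bt-r-i\le-q$, which gives $\bt\le i+p-1\le2p-1$.
\end{itemize}
All three are excluded. So $H^{r-1}(\mc{K}_r)=0$ for $r\ge2$.

Let $\mc{Z}_r$ and $\mc{B}_r$ be the sheaves of cycles and boundaries in
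$\mc{K}_r$. The complex is exact wherever $\nabla F\ne0$. Thus
$\mc{Z}_r/\mc{B}_r$ has finite support and no higher cohomology.
We claim that $H^r(\mc{Z}_r)=0$ for all $r\ge1$. This is clear for $r>p+q$.
If $H^{r+1}(\mc{Z}_{r+1})=0$, then the exact sequence
\[
0\to\mc{Z}_{r+1}\to\mc{K}_{r+1}\to\mc{B}_r\to0
\]
gives $H^r(\mc{B}_r)=0$, and hence $H^r(\mc{Z}_r)=0$.
The claim follows by descending induction.

For $r=1$, it shows that $H^0(\mc{K}_1)\to H^0(\mc{B}_0)$ is onto.
Here $\mc{B}_0$ is the ideal sheaf of the singular scheme, twisted by
$\mc{O}(\af,\bt)$. This is the assertion for complex coefficients.
Taking real parts completes the proof.
\end{proof}

\subsection{Generic pencils}\label{ssc:gen}

An {\it arc} is a vector $\zeta\in\cpx[[t]]^{p+q}$ of formal power series.
We write $\ord$ for the order in $t$, with $\ord0=\infty$. The order of a
vector is the least order of its entries. For $F\in\mc{H}_{2,2}$, define
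\[
\mc{T}(F):=\{H\in\mc{H}_{2,2}:\ \ord H(\zeta)\ge\ord\nabla F(\zeta)
\text{ for all arcs }\zeta\}.
\]
This is a subspace. It contains $J(F)_{2,2}$, and in particular $F$.

Let $D:\re\to\re$ be a derivation, that is, an additive map with
$D(ab)=aDb+bDa$. Let $F^D$ be obtained by applying $D$ to the coefficients
of $F$. The following is a version of Teissier's idealistic Bertini
theorem \cite{Tei}.

\begin{lemma}\label{lem:der}
For all $F\in\mc{H}_{2,2}$ and all derivations $D$, we have $F^D\in\mc{T}(F)$.
\end{lemma}

\begin{proof}
Extend $D$ to $\cpx$ by $D\sqrt{-1}=0$, and then to $\cpx[[t]]$ coefficient
by coefficient. This gives a derivation that does not decrease orders.
By the chain rule,
\[
F^D(\zeta)=D\big(F(\zeta)\big)-\nabla F(\zeta)^TD\zeta .
\]
Since $F\in\mc{T}(F)$, both terms have order at least $\ord\nabla F(\zeta)$.
\end{proof}

We apply this lemma as follows. Let $K\subset\re$ be a countable field that
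contains the coefficients of the fixed data. If real parameters are
algebraically independent over $K$, then some derivation of $\re$ vanishes on
$K$ and takes arbitrarily prescribed real values on them. This is because
derivations extend along every field extension in characteristic zero.
Moreover, a semialgebraic property that holds for all such parameters holds
generically. Indeed, the set where it fails is semialgebraic and has
measure zero.

The next result is a variant of the existence of Lefschetz pencils
(cf.~\cite[Chapter~2]{Voi}). In (i), one member of the pencil is arbitrary.

\begin{prop}\label{pr:pencil}
{\rm(i)} Fix $B\in\mc{H}_{2,2}$. For a generic weight $G$, the form
$B-\theta G$ is simple for all real $\theta\ne0$.

{\rm(ii)} Fix a weight $G$. For a generic $B\in\mc{H}_{2,2}$, the form
$B-\theta G$ is simple for all real $\theta$.
\end{prop}

\begin{proof}
A form is simple when its singular scheme has at most one point and no nonzero
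tangent vector. So both properties are semialgebraic. We may assume that the
coefficients of the generic form are algebraically independent over $K$.

Let $F:=B-\theta G$, and let $D$ vanish on $K$. In case (i),
$F^D=-\theta G^D-(D\theta)G$, and $G^D$ can be any element of $\mc{H}_{2,2}$.
In case (ii), $F^D=B^D-(D\theta)G$, and $B^D$ is arbitrary. In both cases,
Lemma~\ref{lem:der} shows that for each $H\in\mc{H}_{2,2}$ there is
$c_H\in\re$ with
\[
H-c_HG\in\mc{T}(F).
\]

Let $z$ be a singular point of $F$. The constant arc $z$ gives
$H(z)=c_HG(z)$ for all $H$. The bi-quadratic forms embed $\X$ in a projective
space. Hence $G(z)\ne0$, and the numbers $c_H$ determine $z$ as a point of $\X$.
A tangent vector of the singular scheme at $z$ is represented by an arc
$\zeta=z+tz'$ with $\ord\nabla F(\zeta)\ge2$. Then
$H(\zeta)/G(\zeta)\equiv c_H \pmod{t^2}$ for all $H$. The embedding is an
immersion, so the tangent vector is zero.
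\end{proof}

\section{Checking positive maps}\label{sc:pm}

In this section, $B$ is the form \eqref{B} of a linear map $\Phi$,
and $G$ is a weight.

\subsection{A weighted reformulation}

Consider the problem
\begin{equation}\label{opt}
\left\{\begin{array}{rl}
\bmin:=\min & B(x,y)\\
s.t. & G(x,y)=1,\ y^Ty=1.
\end{array}\right.
\end{equation}
Its value is the minimum of $B/G$ over $x\ne0$, $y\ne0$. So $\Phi$ is positive
exactly when $\bmin\ge0$. A minimizer is a zero of the nonnegative form
$B-\bmin G$, hence a singular point of it. After a change of signs of $x$
and $y$, it therefore satisfies $h=0$ and $g\ge0$, where
\begin{equation}\label{hg}
h:=\big(G-1,\ y^Ty-1,\ \nabla B-B\nabla G\big),\qquad
g:=(\mathbf{1}^Tx,\ \mathbf{1}^Ty).
\end{equation}
For $k\ge4$, the moment relaxation of order $k$ is
\begin{equation}\label{mom}
\left\{\begin{array}{rl}
b_k^{(1)}:=\inf & \langle B,w\rangle\\
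s.t. & \langle1,w\rangle=1,\ L_h^{(k)}(w)=0,\\
& M_k(w)\succeq0,\ L_g^{(k)}(w)\succeq0,
\end{array}\right.
\end{equation}
and the sum of squares relaxation is
\begin{equation}\label{sos}
b_k^{(2)}:=\sup\{\gamma:\ B-\gamma\in I_{2k}(h)+Q_k(g)\}.
\end{equation}
Evaluation at a minimizer shows that both values are at most $\bmin$.
We keep the inequalities $g\ge0$ to match \cite{NZ}. The bounds on the order
do not need them.

\subsection{A semidefinite algorithm}

\begin{alg}\label{alg}
(Decide whether $\Phi:\mc{S}^p\to\mc{S}^q$ is positive.)
\begin{itemize}
\item[Step 0] Pick a generic weight $G$, and set $k:=3p+4$.
\item[Step 1] Solve \eqref{mom}. If $b_k^{(1)}\ge0$, report that $\Phi$ is
positive and stop.
\item[Step 2] For an optimizer $w^*$, factor $\langle xx^T,w^*\rangle=uu^T$ and
$\langle yy^T,w^*\rangle=vv^T$. Report that $\Phi$ is not positive, with the
certificate $v^T\Phi(uu^T)v<0$.
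\end{itemize}
\end{alg}

Our main theorem justifies this algorithm.

\begin{theorem}\label{thm:main}
Let $\Phi:\mc{S}^p\to\mc{S}^q$ be any linear map. For a generic weight $G$
and all $k\ge3p+4$, we have:
\begin{itemize}
\item[(i)] For $j=1,2$,
\[
\min(0,\bmin)\le b_k^{(j)}\le\bmin .
\]
Hence $\Phi$ is positive if and only if $b_k^{(j)}\ge0$.

\item[(ii)] Suppose that $\Phi$ is not positive, or that $B$ is nonsingular.
Then $b_k^{(1)}=b_k^{(2)}=\bmin$, and \eqref{mom} has an optimizer.
Every optimizer $w^*$ satisfies
\begin{equation}\label{flat}
\langle xx^T,w^*\rangle=uu^T,\quad \langle yy^T,w^*\rangle=vv^T,\quad
\rank M_2(w^*)=\rank M_3(w^*)\le4,
\end{equation}
where $(u,v)$ is a minimizer of \eqref{opt}.
\end{itemize}
\end{theorem}

The moment matrix at order $3p+4$ has size $\binom{4p+q+4}{3p+4}$.
For fixed $p$, this is polynomial in $q$.

\subsection{Correctness of the algorithm}\label{ssc:proof}

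Fix integers $\bt\ge\af\ge2$. Let $\mc{C}\subseteq\mc{H}_{2\af+2,2\bt+2}$ be
the convex cone of all forms $\sigma+\phi$, where $\sigma$ is a sum of squares
of forms in $\mc{H}_{\af+1,\bt+1}$, and $\phi\in\mc{H}_{2\af+2,2\bt+2}$ lies in
the ideal generated by the entries of $G\nabla B-B\nabla G$. Since
\[
G\nabla B-B\nabla G=(\nabla B-B\nabla G)+(G-1)\nabla B,
\]
we have
\begin{equation}\label{Csub}
\mc{C}\subseteq I_{2k-2}(h)+\Sigma_{2k-2}\qquad\text{for } k\ge\af+\bt+3.
\end{equation}
Call a linear functional on $\mc{H}_{2\af+2,2\bt+2}$ {\it admissible} if it is
nonnegative on $\mc{C}$. By \eqref{ann} and \eqref{Csub}, for such $k$, every
$w$ with $L_h^{(k)}(w)=0$ and $M_k(w)\succeq0$ restricts to an admissible
functional.

First, we decompose admissible functionals. No genericity is needed here.

\begin{lemma}\label{lem:spec}
Let $\ell$ be admissible. There are $r\ge0$, real numbers
$\theta_1,\ldots,\theta_r$ and forms $\xi_1,\ldots,\xi_r\in\mc{H}_{\af,\bt}$
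such that the functionals $\ell_i(f):=\ell(Gf\xi_i)$ satisfy
$\ell_i(\xi_j)=\delta_{ij}$ and, for all $f,f'\in\mc{H}_{\af,\bt}$,
\begin{equation}\label{diag}
\ell(Gff')=\sum_i\ell_i(f)\ell_i(f'),\qquad
\ell(Bff')=\sum_i\theta_i\,\ell_i(f)\ell_i(f').
\end{equation}
Moreover, $\ell_i$ vanishes on $J(B-\theta_iG)_{\af,\bt}$.
\end{lemma}

\begin{proof}
Consider the symmetric bilinear forms $\Gamma_G(f,f'):=\ell(Gff')$ and
$\Gamma_B(f,f'):=\ell(Bff')$ on $\mc{H}_{\af,\bt}$. For large $c$, both
$cG\pm B$ are sums of squares of bilinear forms. So
$c\Gamma_G\pm\Gamma_B\succeq0$. It follows that $\Gamma_G\succeq0$ and
$\ker\Gamma_G\subseteq\ker\Gamma_B$. On the quotient by $\ker\Gamma_G$, choose
a $\Gamma_G$-orthonormal basis that diagonalizes $\Gamma_B$. Let $\xi_i$ be
representatives of the basis vectors, and let $\theta_i$ be the diagonal
entries. This gives \eqref{diag}, and also
\[
\ell(Bf\xi_i)=\theta_i\,\ell(Gf\xi_i)\qquad\text{for all } f\in\mc{H}_{\af,\bt}.
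\]

An element of $J(B-\theta_iG)_{\af,\bt}$ has the form
$f=\eta^T\nabla B-\theta_i\,\eta^T\nabla G$, with
$\eta\in(\mc{H}_{\af-1,\bt-2})^p\times(\mc{H}_{\af-2,\bt-1})^q$.
Apply the last identity to $\eta^T\nabla G\in\mc{H}_{\af,\bt}$. We obtain
\[
\ell_i(f)=\ell\big(\xi_i\,\eta^T(G\nabla B-B\nabla G)\big).
\]
This is zero, because the argument of $\ell$ and its negative both lie
in $\mc{C}$.
\end{proof}

Second, we turn this into a bound for the relaxations. Let
\[
E:=G^{\af}(y^Ty)^{\bt-\af}\in\mc{H}_{2\af,2\bt}.
\]
Then $E-1\in I_{2\af+2\bt}(h)$. The weight $G$ is the sum of the squares of a
basis of $\mc{H}_{1,1}$. Expanding the product, we see that $E$ is a sum of
squares of forms that span $\mc{H}_{\af,\bt}$. Likewise, $GE$ is a sum of
squares of forms that span $\mc{H}_{\af+1,\bt+1}$.

\begin{lemma}\label{lem:bound}
Let $k\ge\af+\bt+3$ and $\gamma\in\re$. Suppose $E=\sum_\mu e_\mu^2$, where each
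$e_\mu$ lies in $J(B-\theta G)_{\af,\bt}$ for all real $\theta<\gamma$.
Then $b_k^{(1)}\ge\gamma$ and $b_k^{(2)}\ge\gamma$.
\end{lemma}

\begin{proof}
For every admissible $\ell$, Lemma~\ref{lem:spec} gives
\begin{equation}\label{sum}
\ell\big((B-\gamma G)E\big)=\sum_{i,\mu}(\theta_i-\gamma)\,\ell_i(e_\mu)^2 .
\end{equation}
Each term is nonnegative, because $\ell_i(e_\mu)=0$ when $\theta_i<\gamma$.
By the separation theorem, $(B-\gamma G)E$ lies in the closure of $\mc{C}$.
The form $GE$ has a positive definite Gram matrix, so it is an interior point
of $\mc{C}$. Therefore $(B-\gamma G+\epsilon G)E\in\mc{C}$ for all $\epsilon>0$.
This form is congruent to $B-\gamma+\epsilon$ modulo $I_{2k-2}(h)$.
By \eqref{Csub},
\[
B-\gamma+\epsilon\in I_{2k-2}(h)+\Sigma_{2k-2}.
\]
Together with \eqref{ann}, this bounds both values from below by
$\gamma-\epsilon$.
\end{proof}

Third, we show that the second moments force flat truncation.

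\begin{lemma}\label{lem:flat}
Let $k\ge5$, and let $w$ be feasible for \eqref{mom}. Suppose that
$\langle xx^T,w\rangle=uu^T$ and $\langle yy^T,w\rangle=vv^T$, where
$G(u,v)=v^Tv=1$. Then $\rank M_2(w)=\rank M_3(w)\le4$.
\end{lemma}

\begin{proof}
Let $\phi:=u^Tx/u^Tu$ and $\psi:=v^Ty$, and let $\mc{N}$ be as in \eqref{ker}.
By assumption, the entries of $x-\phi u$ and $y-\psi v$ lie in $\mc{N}$.
By \eqref{ker}, each $f\in\re[z]_4$ is congruent to $f(\phi u,\psi v)$
modulo $\mc{N}$. By \eqref{ann}, $\mc{N}$ contains $y^Ty-1$ and $G-1$.
Hence it contains $\psi^2-1$ and $\phi^2\psi^2-1$, and thus also $\phi^2-1$.
So $1,\phi,\psi,\phi\psi$ span $\re[z]_3$ modulo $\mc{N}$.
Finally, $\rank M_j(w)$ is the dimension of $\re[z]_j$ modulo $\mc{N}$,
for $j=2,3$.
\end{proof}

\begin{prop}\label{pr:det}
Let $G$ be any weight, and let $k\ge3p+4$.
\begin{itemize}
\item[(i)] If $\gamma\le\bmin$ and $B-\theta G$ is simple for all
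$\theta<\gamma$, then $b_k^{(1)}\ge\gamma$ and $b_k^{(2)}\ge\gamma$.
\item[(ii)] If $B-\theta G$ is simple for all $\theta\le\bmin$, then the
conclusions of Theorem~\ref{thm:main}(ii) hold.
\end{itemize}
\end{prop}

\begin{proof}
Take $(\af,\bt)=(p+1,2p)$, so that $\af+\bt+3=3p+4$. Write
$E=\sum_\mu e_\mu^2$, where the $e_\mu$ span $\mc{H}_{\af,\bt}$.

(i) For $\theta<\gamma$, the form $B-\theta G$ has no real zero in $\X$.
Since it is simple, it is nonsingular. By Lemma~\ref{lem:reg},
$J(B-\theta G)_{\af,\bt}=\mc{H}_{\af,\bt}$. Now apply Lemma~\ref{lem:bound}.

(ii) By (i), both values equal $\bmin$. Let $(u,v)$ be a minimizer of
\eqref{opt} with $g(u,v)\ge0$. Evaluation at $(u,v)$ is an optimizer of
\eqref{mom}. Let $w^*$ be any optimizer, and apply Lemma~\ref{lem:spec} to its
restriction $\ell$. Each $\ell_i$ is nonzero and vanishes on
$J(B-\theta_iG)_{\af,\bt}$. So $\theta_i\ge\bmin$, by the proof of (i).
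For $\gamma=\bmin$, the left side of \eqref{sum} equals
$\langle B,w^*\rangle-\bmin=0$. Since the $e_\mu$ span $\mc{H}_{\af,\bt}$,
every $\theta_i$ equals $\bmin$.

The only singular point of $B-\bmin G$ is $(u,v)$. By Lemma~\ref{lem:reg},
each $\ell_i$ is a multiple of the evaluation at $(u,v)$. By \eqref{diag},
there is a constant $\kappa$ with
\[
\langle Gf,w^*\rangle=\kappa f(u,v)\qquad\text{for all } f\in\mc{H}_{2\af,2\bt}.
\]
The choice $f=E$ gives $\kappa=1$. Since $\bt-\af=p-1\ge1$, we may also choose
\[
f=x_ix_j\,G^{\af-1}(y^Ty)^{\bt-\af+1},\qquad
f=y_iy_j\,G^{\af}(y^Ty)^{\bt-\af-1}.
\]
These give $\langle x_ix_j,w^*\rangle=u_iu_j$ and
$\langle y_iy_j,w^*\rangle=v_iv_j$. The rank condition follows from
Lemma~\ref{lem:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be as in Proposition~\ref{pr:pencil}(i). Then $B-\theta G$ is simple
for all real $\theta\ne0$. Item (i) follows from Proposition~\ref{pr:det}(i)
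with $\gamma=\min(0,\bmin)$. If $\bmin<0$, or if $B$ is nonsingular, then
$B-\theta G$ is simple for all $\theta\le\bmin$. So item (ii) follows from
Proposition~\ref{pr:det}(ii).
\end{proof}

The set of bad weights depends on $\Phi$, but one finite list of weights serves
all maps. Let $m:=\dim\mc{H}_{2,2}$. Take $m+1$ weights whose $m(m+1)$
coefficients are algebraically independent over $\mathbb{Q}$. For every $B$,
one of these weights has coefficients that are algebraically independent over
the field generated by the coefficients of $B$. Otherwise, all the coefficients
together would have transcendence degree at most $m+(m+1)(m-1)<m(m+1)$.
The proof of Proposition~\ref{pr:pencil}(i) applies to that weight. So $\Phi$
is positive if and only if one of the $m+1$ relaxations of order $3p+4$ has a
nonnegative value.

\subsection{Strict positivity}

Theorem~\ref{thm:main} gives the value $\bmin$, except when $\bmin>0$ and $B$
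has a complex singular point. Two more semidefinite programs cover this case.
They also decide whether $B>0$ for all $x\ne0$, $y\ne0$, which is the strong
ellipticity condition discussed in \cite{NZ}.

\begin{prop}\label{pr:strict}
Let $\Phi\ne0$ be positive, let $G$ be generic, and let $k\ge3p+6$. Then
\[
\tau:=\inf\big\{\langle B^2,w\rangle:\ \langle B,w\rangle=1,\
L_h^{(k)}(w)=0,\ M_k(w)\succeq0\big\}
\]
is the least positive critical value of $B/G$ on the real points of $\X$.
Hence $\bmin=\tau$ if the form $B-\tau G$ is nonnegative, and $\bmin=0$
otherwise.
\end{prop}

\begin{proof}
By the semialgebraic Sard theorem, $B/G$ has finitely many critical values on
the real points. Its maximum is positive. Let $\tau_0$ be the least positive
critical value, and normalize a corresponding critical point by $G=y^Ty=1$.
The mass $1/\tau_0$ at this point is feasible. So $\tau\le\tau_0$.

Conversely, let $w$ be feasible, and apply Lemma~\ref{lem:spec} with
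$(\af,\bt)=(p+1,2p)$. By Lemma~\ref{lem:reg}, each $B-\theta_iG$ has a singular
point. If $\theta_i\ne0$, this point is real, by
Proposition~\ref{pr:pencil}(i). Then $\theta_i$ is a critical value of
$B/G\ge0$, so $\theta_i\ge\tau_0$. In all cases, $\theta_i^2\ge\tau_0\theta_i$.

For $e\in\mc{H}_{\af,\bt}$, put $e':=\sum_i\theta_i\ell_i(e)\xi_i$.
By \eqref{ann} and \eqref{diag}, both $\langle Bee',w\rangle$ and
$\langle e'^2,w\rangle$ equal $\sum_i\theta_i^2\ell_i(e)^2$.
Since $\langle(Be-e')^2,w\rangle\ge0$, we get
\[
\langle B^2e^2,w\rangle\ \ge\ \sum_i\theta_i^2\ell_i(e)^2
\ \ge\ \tau_0\langle Be^2,w\rangle .
\]
Sum this over a decomposition $E=\sum_\mu e_\mu^2$, and use \eqref{ann}.
The result is $\langle B^2,w\rangle\ge\tau_0$.
The last assertion holds because $\bmin$ is the least critical value.
\end{proof}

The nonnegativity of $B-\tau G$ is decided by Algorithm~\ref{alg},
with a new weight.

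\section{Relaxations over the unit spheres}\label{sc:sph}

In this section $G=G_0$, so $\bmin$ is the minimum of $B$ on $x^Tx=y^Ty=1$.
The relaxations of Nie and Zhang are \eqref{mom} and \eqref{sos}, with $h$
replaced by
\[
h^0:=\big(x^Tx-1,\ y^Ty-1,\ B_x-2Bx,\ B_y-2By\big).
\]
We now use $b_k^{(1)},b_k^{(2)}$ for their values. We have
\begin{align*}
G_0-1&=(y^Ty)(x^Tx-1)+(y^Ty-1),\\
B_x-B\,(G_0)_x&=(B_x-2Bx)-2B\,(y^Ty-1)\,x,
\end{align*}
and similarly for $y$. Hence $I_d(h)\subseteq I_d(h^0)$ for all $d$.
In Section~\ref{ssc:proof}, the equations in \eqref{mom} were used only through
\eqref{ann}. So Lemmas \ref{lem:spec}--\ref{lem:flat} and
Proposition~\ref{pr:det} apply to these relaxations.

We need one more tool. Let $f,f_1,\ldots,f_m$ be holomorphic germs at
$0\in\cpx^n$. Suppose that $\ord f(\zeta)\ge\min_i\ord f_i(\zeta)$ for every
holomorphic curve germ $\zeta$ through $0$. Then $f$ is integral over the ideal
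$(f_1,\ldots,f_m)$, by the curve criterion \cite{LT}. By the Brian\c{c}on--Skoda
theorem \cite{BS}, $f^n$ belongs to this ideal. Taking bihomogeneous
components and real parts, we obtain
\begin{equation}\label{BS}
H\in\mc{T}(F),\quad N\ge p+q\quad\Longrightarrow\quad H^N\in J(F)_{2N,2N}.
\end{equation}

\begin{theorem}\label{thm:sph}
For the relaxations of Nie and Zhang, we have:
\begin{itemize}
\item[(i)] For a generic linear map $\Phi$ and all $k\ge3p+4$, it holds that
$b_k^{(1)}=b_k^{(2)}=\bmin$, and every optimizer $w^*$ satisfies \eqref{flat}.

\item[(ii)] Let $\Psi:\mc{S}^p\to\mc{S}^q$ be any linear map. For generic
$U\in\re^{p\times p}$ and $V\in\re^{q\times q}$, let
\[
\Phi(X):=V^T\Psi(UXU^T)V .
\]
Then both items of Theorem~\ref{thm:main} hold for $\Phi$ and all
$k\ge4(p+q)+7$. In particular, $\Psi$ is positive if and only if
$b_k^{(1)}\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
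(i) Combine Propositions \ref{pr:pencil}(ii) and \ref{pr:det}(ii).

(ii) Let $C$ be the form of $\Psi$. Then $B(x,y)=C(Ux,Vy)$. For invertible
$U$ and $V$, the map $\Phi$ is positive exactly when $\Psi$ is.
Let $N$ be the even number in $\{p+q,\,p+q+1\}$. Let $\mc{L}$ be the list of
all forms $x_ix_j\,y^Ty$ and $y_iy_j\,x^Tx$. We claim that, for generic $(U,V)$
and every real $\theta\ne0$, the form $F:=B-\theta G_0$ has two properties:
\begin{itemize}
\item[(a)] for each $H\in\mc{L}$, there is $c_H\in\re$ with
$(H-c_HG_0)^N\in J(F)$;
\item[(b)] if $\theta<\bmin$, then $G_0^N\in J(F)$.
\end{itemize}
This is a semialgebraic condition on $(U,V)$. As in Section~\ref{ssc:gen},
we may assume that the entries of $U,V$ are algebraically independent over the
field $K$ generated by the coefficients of $C$.

For $M\in\re^{p\times p}$, choose a derivation with $D|_K=0$, $DU=UM$ and
$DV=0$. Then $B^D=(Mx)^TB_x$, and so
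\[
F^D=(Mx)^TF_x+2\theta\,(x^TMx)(y^Ty)-(D\theta)G_0 .
\]
Both $F^D$ and $(Mx)^TF_x$ lie in $\mc{T}(F)$. The same argument applies to $y$.
Hence, for each $H\in\mc{L}$, there is a real $c_H$ with
$H-c_HG_0\in\mc{T}(F)$. Now (a) follows from \eqref{BS}.

Suppose that $G_0\notin\mc{T}(F)$. Then some arc $\zeta=(x(t),y(t))$ satisfies
$\ord G_0(\zeta)<\ord\nabla F(\zeta)$. So $H(\zeta)/G_0(\zeta)=c_H+O(t)$ for all
$H\in\mc{L}$. Thus the matrices
\[
\frac{x(t)x(t)^T}{x(t)^Tx(t)},\qquad \frac{y(t)y(t)^T}{y(t)^Ty(t)}
\]
are power series with real constant terms. These constant terms are symmetric,
have rank at most one, and have trace one. So they are $uu^T$ and $vv^T$, for
real unit vectors $u$ and $v$. The quotient $B(\zeta)/G_0(\zeta)$ is a bilinear
function of the two matrices, and its constant term is $B(u,v)$.
On the other hand, $F\in\mc{T}(F)$ gives $B(\zeta)/G_0(\zeta)=\theta+O(t)$.
Hence $\theta=B(u,v)\ge\bmin$. This shows that $G_0\in\mc{T}(F)$ when
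$\theta<\bmin$. Now (b) follows from \eqref{BS}, and the claim is proved.

Let $\af=\bt=2N$ and $e:=G_0^N$. Then $E=e^2$ and $\af+\bt+3\le4(p+q)+7$.
By (b), Lemma~\ref{lem:bound} applies with $\gamma=\min(0,\bmin)$.
This proves the first item of Theorem~\ref{thm:main}.

Next, suppose that $\bmin<0$ or that $B$ is nonsingular. In both cases
$\bmin\ne0$. If $B$ is nonsingular, then $e\in J(B)$, by Lemma~\ref{lem:reg}.
So in both cases $e\in J(B-\theta G_0)$ for all $\theta<\bmin$.
By Lemma~\ref{lem:bound}, both values equal $\bmin$. Evaluation at a minimizer
$(u,v)$ with $g(u,v)\ge0$ is then an optimizer.

Let $w^*$ be any optimizer. For $\gamma=\bmin$, the sum \eqref{sum} is zero and
its terms are nonnegative. So $\ell_i(e)\ne0$ only if $\theta_i=\bmin$.
By Lemma~\ref{lem:spec},
\[
\langle G_0fe,w^*\rangle=\sum_i\ell_i(f)\ell_i(e)=0
\qquad\text{for all } f\in J(B-\bmin G_0)_{2N,2N}.
\]
By (a), we may take $f=(H-c_HG_0)^N$ with $H=x_ix_j\,y^Ty$. This form vanishes at
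the singular point $(u,v)$, so $c_H=u_iu_j$. Put $\phi:=x_ix_j-u_iu_j$.
Reducing modulo the sphere equations gives $\langle\phi^N,w^*\rangle=0$.

Let $a:=\langle\phi,w^*\rangle$. Since $N$ is even, the univariate polynomial
$T^N-a^N-Na^{N-1}(T-a)$ is nonnegative, hence a sum of squares.
Substituting $T=\phi$ gives $a^N\le\langle\phi^N,w^*\rangle=0$. So $a=0$.
Therefore $\langle xx^T,w^*\rangle=uu^T$, and likewise
$\langle yy^T,w^*\rangle=vv^T$. Lemma~\ref{lem:flat} gives the rank condition.
\end{proof}

\section{Examples}\label{sc:ex}

\subsection{Maps between Hermitian matrices}

\begin{example}
Let $\Psi$ be a real linear map from $p\times p$ to $q\times q$ Hermitian
matrices. It is positive exactly when $y^*\Psi(xx^*)y\ge0$ on
$\cpx^p\times\cpx^q$. This expression is a real bi-quadratic form on
$\re^{2p}\times\re^{2q}$. It does not depend on the phases of $x$ and $y$.
So it always has infinitely many minimizers on the unit spheres, and the
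hypothesis of \cite[Theorem~3.2(ii)]{NZ} fails for it.
Theorem~\ref{thm:main} still applies. The relaxation of order $6p+4$ decides
whether $\Psi$ is positive, and returns a violating pair when it is not.
\end{example}

\subsection{Maps that require a linear order}

We use the following result of Grigoriev \cite{Gri} and Laurent \cite{Lau}.
Let $n\ge3$ be odd, and let $\sigma:=s_1+\cdots+s_n$. There is a linear
functional $\Lambda$ on $\re[s_1,\ldots,s_n]$ that vanishes on the ideal
$(s_1^2-1,\ldots,s_n^2-1)$ and satisfies
\begin{equation}\label{GL}
\Lambda(1)=1,\qquad\Lambda(\sigma^2)=0,\qquad
\Lambda(f^2)\ge0\ \text{ for }\deg f\le(n-1)/2 .
\end{equation}

\begin{theorem}\label{thm:low}
Let $k\ge4$ and $p\ge6k+3$. There is a nonsingular $F\in\mc{H}_{2,2}$, positive
for all real $x\ne0$ and $y\ne0$, with the following property. For every weight
$G$ and every $\gamma\in\re$, the form $B:=F-\gamma G$ satisfies
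\[
b_k^{(j)}\le-\gamma<\bmin\qquad(j=1,2).
\]
For $G=G_0$, this also holds for the relaxations of Nie and Zhang.
\end{theorem}

\begin{proof}
Let $n:=6k+3$, and let $\Lambda$ be as in \eqref{GL}. A monomial of degree at
most $6k$ is a product $f_1f_2$, with $\deg f_1\le3k-1$ and $\deg f_2\le3k+1$.
By \eqref{ker}, applied at order $3k+1$, we have $\Lambda((\sigma f_1)^2)=0$.
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{kill}
\Lambda(\sigma f)=0\qquad\text{for }\deg f\le6k .
\end{equation}

Let $\mc{W}\subseteq\mc{H}_{1,1}$ be spanned by the forms $x_iy_j$ with
$\max(i,j)>n$, together with
\[
x_iy_j-x_jy_i,\qquad x_iy_i-x_jy_j,\qquad(x_1+\cdots+x_n)y_j\qquad(i,j\le n).
\]
At a common zero in $\X$, both $x$ and $y$ would be multiples of one vector
$s\in\{\pm1\}^n$, padded with zeros, with $\sigma(s)=0$. This is impossible,
because $n$ is odd. Let $F$ be a generic positive definite quadratic form in
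a basis of $\mc{W}$. Then $F$ is positive for real $x\ne0$, $y\ne0$.
By Bertini's theorem, $F$ is nonsingular. Both $F$ and the entries of
$\nabla F$ lie in the homogeneous ideal generated by $\mc{W}$.

For $f\in\re[z]$, let $\hat f(s)$ be its value at $x=(s,0)/\sqrt n$,
$y=(s,0)/\sqrt n$. Modulo the relations $s_i^2=1$, we have $\hat G_0=1$.
For small $c>0$, the form $G-cG_0$ is a sum of squares, and so is
$G^k-c^kG_0^k$. Thus $\Lambda(\hat G^k)\ge c^k>0$. Define $w$ on $\re[z]_{2k}$ by
\[
\langle f,w\rangle:=\Lambda\big(\hat f\,\hat G^{\,k-i}\big)\big/\Lambda(\hat G^k)
\qquad\text{for } f\in\mc{H}_{2i,2j},\quad i+j\le k,
\]
and let $w$ vanish on forms of odd degree in $x$ or in $y$. All arguments of
$\Lambda$ here have degree at most $6k$. Clearly $\langle1,w\rangle=1$.

We check that $M_k(w)\succeq0$. Forms whose bidegrees have different parities
are orthogonal for $w$. So let $f=\sum_if_i\in\re[z]_k$ lie in one parity class,
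where $f_i$ is homogeneous of degree $i$ in $x$. Let $\rho\in\{0,1\}$ be the
common parity of the numbers $k-i$. Then
\[
\Lambda(\hat G^k)\,\langle f^2,w\rangle=
\Lambda\Big(\hat G^{\rho}\Big(\sum_i\hat f_i\,
\hat G^{\lfloor(k-i)/2\rfloor}\Big)^2\Big)\ge0,
\]
because the argument is a sum of squares of degree at most $6k$.

By construction, $w$ annihilates all multiples of $G-1$ and of $y^Ty-1$ in
$\re[z]_{2k}$. By \eqref{kill}, it also annihilates the multiples of
$\mathbf{1}^Tx$, of $\mathbf{1}^Ty$ and of the elements of $\mc{W}$. Since
\[
\nabla B-B\nabla G=\nabla F-F\nabla G+\gamma(G-1)\nabla G,
\]
the functional $w$ vanishes on $I_{2k}(h)$ and is nonnegative on $Q_k(g)$.
Moreover, $\langle B,w\rangle=-\gamma$. Hence $b_k^{(j)}\le-\gamma$ for $j=1,2$,
while $\bmin=\min(F/G)-\gamma>-\gamma$.

If $G=G_0$, then $w$ also annihilates the multiples of $x^Tx-1$. We have
\[
B_x-2Bx=F_x-2Fx+2\gamma\,(y^Ty)(x^Tx-1)\,x,
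\]
and similarly for $y$. So $w$ vanishes on $I_{2k}(h^0)$.
\end{proof}

Take $\gamma=0$ and $p\ge27$. Then Theorem~\ref{thm:low} shows that the least
order for which Theorem~\ref{thm:main}(ii) is true lies between $(p-3)/6$ and
$3p+4$. Now take a small $\gamma>0$. Then, for each fixed weight, we get a
positive map whose relaxations have negative values at all orders up to $(p-3)/6$.

\subsection{Remark}

Three limits of these results should be noted. First, we do not prove that the
relaxation of \cite{NZ} is exact at a linear order for every map in its given
coordinates. For arbitrary maps, we use a generic weight or a generic change of
variables. Second, the positive maps just constructed depend on the weight.
So a smaller order is not excluded for the sign test in
Theorem~\ref{thm:main}(i), where the weight is chosen after the map.
Third, all statements concern exact solutions of semidefinite programs.
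We make no claim about their numerical conditioning.

\end{document}
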